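\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbC}{\mathbb{C}}
\newcommand{\rd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Equivariant proper Bayes estimators of a multivariate normal mean under unknown scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which of the Maruyama--Strawderman estimators of a normal mean vector, derived from an improper prior on the unknown scale, are also Bayes under a proper prior.
They are exactly those for which a certain hypergeometric function has no zero in a half-plane.
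All the others become inadmissible when applied separately to sufficiently many independent samples.

\smallskip\noindent
\emph{MSC 2020:} Primary 62C15; secondary 62C10, 62C20.\\
\emph{Keywords:} admissibility, proper Bayes estimators, Stein effect, hypergeometric function.
\end{abstract}

\section{Introduction}
We ask whether the usual generalized Bayes shrinkage estimators for a normal mean with unknown variance really need an improper prior.
The observations are independent,
\begin{equation}\label{model}
 X\sim N_p(\theta,I_p/\eta),\qquad \eta S\sim\chi^2_n,
\end{equation}
with $p,n\geq1$, and the loss in estimating $\theta$ by $d$ is $\eta\|d-\theta\|^2$.
For $a>-1$ and $b>-1$, let $\delta_\pi$ be the generalized Bayes estimator under the prior $\pi$ defined by
\begin{equation}\label{prior}
 \theta\mid\{\eta,\lambda\}\sim N_p\Bigl(0,\frac{1-\lambda}{\lambda\eta}I_p\Bigr),\qquad
 \lambda\sim\mathrm{Beta}(a+1,b+1),\qquad \eta\sim1/\eta.
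\end{equation}
\cite{MS21} proved by Blyth's method that $\delta_\pi$ is admissible when $a<n/2$, and \cite{MS23} extended this to improper distributions of $\lambda$.
The estimators of the first paper were offered as the first admissible ones for $p>2$ apart from proper Bayes rules, such as those of \cite{S73}.
The leading example, which goes back to \cite{MS05}, is
\begin{equation}\label{simple}
 \Bigl(1-\frac{c}{\|X\|^2/S+1+c}\Bigr)X,\qquad c>p/n.
\end{equation}

It does not seem to have been asked whether $\delta_\pi$ is itself proper Bayes, under some other prior.
With known variance the question does not arise, because a generalized Bayes estimator determines its prior up to a constant.
Moreover $\delta_\pi$ is scale equivariant, whereas no proper prior is scale invariant.
Nevertheless \eqref{simple} is proper Bayes.
It suffices to keep the first two stages of \eqref{prior} and to replace the third by
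\[
 \eta=\lambda^{-c/(1+c)}(1-\lambda)^{-1/(1+c)}.
\]
Our main result, Theorem \ref{thm.main}, settles the question for the whole family: $\delta_\pi$ is proper Bayes if and only if
\begin{equation}\label{Z}
 {}_2F_1\Bigl(\frac{p+n}{2},\,b+1;\,\frac p2+a+b+2;\,z\Bigr)\neq0
 \quad\text{for all complex $z$ with }\Re z<1.
\end{equation}
This condition holds when $n\leq2(a+b)+8$ and fails when $n$ is large.

The distinction has a frequentist meaning.
Suppose $\delta_\pi$ is applied separately to $k$ independent samples, each with its own mean and variance.
Under \eqref{Z} the resulting estimator is admissible for every $k$.
We prove that otherwise it is inadmissible for all large $k$.
For example, if $\lambda$ is uniform and $n=12$, this Stein effect occurs for $p\leq16$ and never occurs for $p\geq17$.

The closest precedents we know are \cite{KS65} and \cite{Sch73}.
The former constructed proper Bayes tests that are invariant under noncompact groups.
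The latter carried the method over to estimation of the ratio of a normal mean to the variance.
The prior displayed above resembles theirs in tying the precision to the other parameters.
In general we have no such closed form, and we instead superpose complex convolution powers of the prior.
It is well known that products of proper Bayes rules are admissible while products of admissible rules need not be; see \cite{MaSh87}.
The new point is that complex zeros of the marginal density force the second alternative.

Section \ref{sec:main} contains the main theorem.
Section \ref{sec:explicit} treats \eqref{simple}, minimaxity and explicit forms of \eqref{Z}, and Section \ref{sec:cr} has some closing comments.
The lemmas of Section \ref{sec:main} are proved in the appendices.

\section{Proper priors for generalized Bayes estimators}\label{sec:main}
In the \emph{$k$-sample problem} we observe independent pairs $(X_j,S_j)$, $j=1,\dots,k$, following \eqref{model} with unrelated parameters $(\theta_j,\eta_j)$.
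The loss is $\sum_j\eta_j\|d_j-\theta_j\|^2$.
Let $\delta_\pi^{(k)}$ estimate each $\theta_j$ by $\delta_\pi(X_j,S_j)$.

\begin{thm}\label{thm.main}
For $a>-1$ and $b>-1$ the following are equivalent.
\begin{enumerate}
\item $\delta_\pi$ is the Bayes estimator under some probability distribution of $(\theta,\eta)$.
\item $\delta_\pi^{(k)}$ is admissible for every $k\geq1$.
\item Condition \eqref{Z} holds.
\end{enumerate}
If \eqref{Z} fails, then $\delta_\pi^{(k)}$ is inadmissible for all sufficiently large $k$.
\end{thm}

No symmetry or hierarchical form is imposed on the prior in Part 1.
Throughout we write
\[
 N=\frac{p+n}{2},\quad A=b+1,\quad B=\frac p2+a+1,\quad m=N-A-B=\frac n2-a-b-2,
\]
and $C$ denotes a positive constant that may change from line to line.
We replace $s$ by $t=\|x\|^2+s$, so that the observation $\zeta=(x,t)$ lies in $\Omega=\{t>\|x\|^2\}$, and we put $u=s/t$.
With $\vartheta=(\theta,\eta)$, the density of $\zeta$ is $f_\vartheta=c_0s^{n/2-1}\kappa_\vartheta$, where $c_0$ is a constant and
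\[
 \kappa_\vartheta(\zeta)=\eta^N\exp\{-\eta(t-2\theta'x+\|\theta\|^2)/2\}.
\]
For a measure $\Pi$ let $M_\Pi=\int\kappa_\vartheta\,\Pi(\mathrm{d}\vartheta)$.
Let $R$ denote risk and, for $\Pi$ with finite support, define the Bayes risk difference
\begin{equation}\label{Delta.def}
 \Delta(\Pi)=\sup_\delta\int\{R(\vartheta,\delta_\pi)-R(\vartheta,\delta)\}\,\Pi(\mathrm{d}\vartheta).
\end{equation}
We write $\Delta_k(\Pi)$ for the same quantity for $\delta_\pi^{(k)}$ in the $k$-sample problem.

\begin{lemma}\label{lem.form}
\begin{enumerate}
\item If $0<M_\Pi<\infty$ on $\Omega$, the generalized Bayes estimator under $\Pi$ is
$\delta_\Pi=\nabla_xM_\Pi/(-2\partial_tM_\Pi)$.
\item $M_\pi$ is a constant multiple of $M(x,t)=t^{-N}\Phi(u)$, where
\begin{equation}\label{Phi}
 \Phi(u)=\int_0^\infty\frac{\tau^{B-1}(1+\tau)^m}{(u+\tau)^N}\rd\tau
 =\frac{\Gamma(A)\Gamma(B)}{\Gamma(A+B)}\,{}_2F_1(N,A;A+B;1-u).
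\end{equation}
\item If $\Pi$ has finite support, then
\begin{equation}\label{Delta}
 \Delta(\Pi)=c_0\int_\Omega\frac{\|\nabla_xM_\Pi+2\delta_\pi\partial_tM_\Pi\|^2}{-2\partial_tM_\Pi}\,s^{n/2-1}\rd\zeta.
\end{equation}
\end{enumerate}
\end{lemma}

Thus \eqref{Z} says that $\Phi$ has no zero in $\Re u>0$.
By Part 1, $\delta_\Pi=\delta_\pi$ whenever $M_\Pi=F(M)$ with $F'>0$.
Under \eqref{Z} we shall obtain $F(M)=M/\cosh(\epsilon\log M)$ from a proper prior, by writing this function as a superposition of the complex powers $M^{1+i\epsilon y}$.
The next two lemmas represent these powers by complex measures.

\begin{lemma}\label{lem.power}
Assume \eqref{Z}.
There are $\alpha_0\in(0,n/(2N))$ and a continuous function $\psi_\alpha(r)$ on $\{|\Re\alpha-1|<\alpha_0,\ r>0\}$, holomorphic in $\alpha$, such that
$\psi_1>0$, $\psi_{\bar\alpha}=\overline{\psi_\alpha}$,
\[
 \Phi(u)^\alpha=\int_0^\infty e^{-ur}\psi_\alpha(r)\rd r\quad(u>0),
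\]
and, with $C$ independent of $\alpha$ and $r$,
\[
 |\psi_\alpha(r)|\leq Ce^{C|\Im\alpha|}\,\psi_1(r)\,\Phi(1/r)^{\Re\alpha-1}.
\]
\end{lemma}

\begin{lemma}\label{lem.block}
Let $r>0$ and $\Re\nu>p/2$.
With $\mu=\eta^{1/2}\theta$ and $h=r-\|\mu\|^2/2$,
\[
 \int_0^\infty\!\!\int_{h>0}\kappa_\vartheta(\zeta)\Bigl(\frac{\eta h}{2r}\Bigr)^{\nu}\frac{re^{-h}}{\eta^{N+1}h^{p/2+1}}\rd\mu\rd\eta
 =(2\pi)^{p/2}\Gamma(\nu-p/2)\,t^{-\nu}e^{-ur}.
\]
\end{lemma}

The following lemma will show that the superposition is a positive measure.

\begin{lemma}\label{lem.positive}
Let $G$ be holomorphic on $|\Re\alpha-1|<\alpha_0$, with $G(1)=1$ and $|G(\alpha)|\leq C_1e^{C_1|\Im\alpha|}$.
There are $\epsilon_0>0$ and $C_2$, depending only on $\alpha_0$ and $C_1$, such that for $0<\epsilon<\epsilon_0$ and all real $\ell$,
\[
 \Bigl|\int_{\mbR}\frac{e^{i\epsilon\ell y}G(1+i\epsilon y)}{2\cosh(\pi y/2)}\rd y-\frac1{\cosh(\epsilon\ell)}\Bigr|
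 \leq\frac{C_2\epsilon}{\cosh(\epsilon\ell)}.
\]
\end{lemma}

The remaining lemmas concern the case in which \eqref{Z} fails.
For $y\in\mbR$ define
\[
 \chi_y(\zeta)=\frac{e^{-(y-\log t)^2}}{c_0u^{n/2-1}}I(\|x\|^2<t/4),\qquad q_\vartheta(y)=E_\vartheta[\chi_y].
\]
Then $q=\int q_\vartheta\,\Pi(\mathrm{d}\vartheta)$ is a smoothed and weighted marginal density of $\log t$.
A complex zero of $M$ makes any variation of $q$ costly in terms of Bayes risk.

\begin{lemma}\label{lem.one}
Assume \eqref{Z} fails.
There are $\beta>2$ and $C$ such that
\[
 \int_{\mbR}\omega^{1-\beta}|q'|\rd y\leq\frac12\int_{\mbR}\omega^{-\beta}q\rd y+C\Delta(\Pi)
\]
for every measure $\Pi$ with finite support and every weight $\omega(y)=(\omega_0^2+y^2)^{1/2}$ with $\omega_0\geq1$.
\end{lemma}

Applying this to each of the $k$ samples gives an inequality of Hardy type.

\begin{lemma}\label{lem.k}
Assume \eqref{Z} fails and $k>2\beta$.
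There is a finite, strictly positive function $w$ on the parameter space of the $k$-sample problem such that
\begin{equation}\label{hardy}
 \Delta_k(\Pi)\geq\int w\rd\Pi\quad\text{for every $\Pi$ with finite support.}
\end{equation}
\end{lemma}

The last lemma is a version of the necessary condition for admissibility of \cite{Stein55}.

\begin{lemma}\label{lem.sep}
If \eqref{hardy} holds for such a function $w$, then $\delta_\pi^{(k)}$ is inadmissible.
\end{lemma}

\subsection{Proof of Theorem \ref{thm.main}}
[$1\Rightarrow2$]\quad
If $\delta_\pi$ is Bayes under a probability measure $\Pi$, then $\delta_\pi^{(k)}$ is Bayes under $\Pi^{\otimes k}$, with Bayes risk at most $kp$.
The loss is strictly convex and the sampling distributions are mutually absolutely continuous.
Hence this Bayes rule is essentially unique, and so admissible.

\smallskip\noindent
[$2\Rightarrow3$]\quad
If \eqref{Z} fails, Lemmas \ref{lem.k} and \ref{lem.sep} show that $\delta_\pi^{(k)}$ is inadmissible for every $k>2\beta$.
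This also proves the last assertion of the theorem.

\smallskip\noindent
[$3\Rightarrow1$]\quad
On the set of $(\mu,\eta,r)$ with $\eta>0$ and $h=r-\|\mu\|^2/2>0$, define
\[
 g_\alpha(\mu,\eta,r)=\frac{\psi_\alpha(r)}{(2\pi)^{p/2}\Gamma(N\alpha-p/2)}
 \Bigl(\frac{\eta h}{2r}\Bigr)^{N\alpha}\frac{re^{-h}}{\eta^{N+1}h^{p/2+1}}.
\]
Then $g_1>0$ and $g_\alpha/g_1=e^{(\alpha-1)\ell}G_r(\alpha)$, where
\[
 \ell=N\log\frac{\eta h}{2r}+\log\Phi(1/r),\qquad
 G_r(\alpha)=\frac{\Gamma(n/2)}{\Gamma(N\alpha-p/2)}\,\frac{\psi_\alpha(r)}{\psi_1(r)\Phi(1/r)^{\alpha-1}}.
\]
By Lemma \ref{lem.power} and Stirling's formula, $G_r$ satisfies the assumptions of Lemma \ref{lem.positive} with $C_1$ independent of $r$.
In particular $|g_\alpha|\leq C_1e^{C_1|\Im\alpha|}g_1$ when $\Re\alpha=1$.
Lemmas \ref{lem.power} and \ref{lem.block}, used first for $\alpha=1$, therefore give the absolutely convergent integral
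\begin{equation}\label{Malpha}
 \iiint\kappa_\vartheta(\zeta)g_\alpha\rd\mu\rd\eta\rd r=M(\zeta)^\alpha\qquad(\Re\alpha=1).
\end{equation}
For small $\epsilon\in(0,1)$ let
\[
 g^{(\epsilon)}=\int_{\mbR}\frac{g_{1+i\epsilon y}}{2\cosh(\pi y/2)}\rd y,
\]
which is real because $g_{\bar\alpha}=\overline{g_\alpha}$.
By Lemma \ref{lem.positive},
\begin{equation}\label{sandwich}
 \frac{1-C_2\epsilon}{\cosh(\epsilon\ell)}\leq\frac{g^{(\epsilon)}}{g_1}\leq\frac{1+C_2\epsilon}{\cosh(\epsilon\ell)}.
\end{equation}
Hence $g^{(\epsilon)}>0$ if $C_2\epsilon<1$.
Let $\Pi_\epsilon$ be the image of the measure with density $g^{(\epsilon)}$ under $(\mu,\eta,r)\mapsto(\eta^{-1/2}\mu,\eta)$.
From \eqref{Malpha}, Fubini's theorem and the Fourier integral
\begin{equation}\label{sech}
 \int_{\mbR}\frac{e^{ivy}}{2\cosh(\pi y/2)}\rd y=\frac1{\cosh v},
\end{equation}
we obtain $M_{\Pi_\epsilon}=M/\cosh(\epsilon\log M)$.
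This function of $M$ has a positive derivative, so $\delta_{\Pi_\epsilon}=\delta_\pi$.

It remains to check propriety.
The substitution $(x,t)=(e^{y/2}\xi,e^y)$ gives
\begin{equation}\label{jac}
 s^{n/2-1}\rd\zeta=e^{Ny}(1-\|\xi\|^2)^{n/2-1}\rd\xi\rd y.
\end{equation}
Integrating first over $y$, we find that the total mass of $\Pi_\epsilon$ is
\[
 c_0\int_\Omega M_{\Pi_\epsilon}s^{n/2-1}\rd\zeta
 =\frac{c_0\pi}{N\epsilon}\int_{\|\xi\|<1}(1-\|\xi\|^2)^{n/2-1}\Phi(1-\|\xi\|^2)\rd\xi.
\]
By Lemma \ref{lem.Phi}, $\Phi(u)=O\{u^{B-N}+\log(1/u)\}$ as $u\downarrow0$.
Since $n/2+B-N=a+1>0$, the mass is finite, and Theorem \ref{thm.main} follows.

\begin{remark}
By \eqref{Malpha} and uniqueness of Laplace transforms, the image of $g_1$ is $\pi$, suitably normalized.
By \eqref{sandwich}, the density of $\Pi_\epsilon$ relative to that image is at most $2$ and tends to $1$ as $\epsilon\to0$.
So under \eqref{Z} the proper priors in Blyth's method can be chosen to make every Bayes risk difference exactly zero.
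\end{remark}

\section{Explicit priors, explicit conditions and minimaxity}\label{sec:explicit}
When $m=0$, that is, $b=n/2-a-2$, the estimator $\delta_\pi$ is \eqref{simple} with $c=B/A$ \citep{MS05}.
As $a$ runs over $(-1,n/2-1)$, $c$ runs over $(p/n,\infty)$.
In this case there is an elementary proper prior.

\begin{thm}\label{thm.simple}
Let $-1<a<n/2-1$, $b=n/2-a-2$ and $c=B/A$.
Then \eqref{simple} is the Bayes estimator under the proper prior
\[
 \lambda\sim\mathrm{Beta}(a+1,b+1),\quad
 \eta=\lambda^{-c/(1+c)}(1-\lambda)^{-1/(1+c)},\quad
 \theta\mid\lambda\sim N_p\Bigl(0,\frac{1-\lambda}{\lambda\eta}I_p\Bigr).
\]
\end{thm}
\begin{proof}
Let $\tau=\lambda/(1-\lambda)$.
Then $\eta^N=\lambda^{-B}(1-\lambda)^{-A}$, $\eta\lambda=\tau^{1/(1+c)}$ and $\eta(1-\lambda)=\tau^{-c/(1+c)}$.
Integrating out $\theta$ and substituting $v=t\tau^{1/(1+c)}$, we get
\begin{align*}
 M_\Pi&\propto\int_0^1\eta^Ne^{-\eta\{\lambda t+(1-\lambda)s\}/2}\lambda^{B-1}(1-\lambda)^{A-1}\rd\lambda\\
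 &=(1+c)\int_0^\infty\exp\Bigl(-\frac{v+st^cv^{-c}}2\Bigr)\frac{\mathrm{d}v}{v}.
\end{align*}
This is a function of $st^c=(t-\|x\|^2)t^c$ with negative derivative.
Lemma \ref{lem.form} gives $\delta_\Pi=tx/(t+cs)$, which is \eqref{simple}.
\end{proof}

\cite{MS05} showed that, for $p\geq3$, \eqref{simple} is minimax if $0<c\leq2(p-2)/(n+2)$.
This bound exceeds $p/n$ exactly when $p(n-2)>4n$.
We obtain a strengthening of the corollary of \cite{MS21} that the following estimator is admissible and minimax.

\begin{corollary}
If $p(n-2)>4n$, then \eqref{simple} with $c=2(p-2)/(n+2)$ is scale equivariant, minimax and proper Bayes.
\end{corollary}

We turn to \eqref{Z} for general $m$.
By Euler's transformation of \eqref{Phi},
\begin{equation}\label{Pm}
 \Phi(u)\propto u^{B-N}P_m(u),\qquad P_m(u)=E[(1-L+Lu)^m],\quad L\sim\mathrm{Beta}(B,A).
\end{equation}
We also use a consequence of a theorem of \cite{R71}; see \citet[Theorem 2.1(IV)]{DK21}.
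If $0<a_1,a_2\leq a_3$, then ${}_2F_1(a_1,a_2;a_3;z)$ has no zero in $\mbC\setminus[1,\infty)$.
Hence
\begin{equation}\label{runckel}
 m\leq0\quad\Longrightarrow\quad\Phi\text{ has no zero in }\mbC\setminus(-\infty,0].
\end{equation}

\begin{thm}\label{thm.range}
Condition \eqref{Z} holds if $m\leq2$, that is, if $n\leq2(a+b)+8$.
It fails if $m\geq(A+B)^2(A+B+1)/(AB)$, and hence for all large $n$ when $p$, $a$ and $b$ are fixed.
\end{thm}
\begin{proof}
For $m\leq0$ use \eqref{runckel}.
Let $0<m\leq2$ and $\Re u>0$.
If $\Im u>0$, then $(1-L+Lu)^m$ has argument in $(0,\pi)$, so $\Im P_m(u)>0$.
The case $\Im u<0$ is symmetric, and $P_m(u)>0$ for $u>0$.

Now suppose $m>0$ and \eqref{Z} holds.
Put $Y=2L-1$ and $u=(1+v)/(1-v)$.
Then $f(v)=E[(1+Yv)^m]=(1-v)^mP_m(u)$ has no zero in $|v|<1$.
Further $\log f(0)=0$ and $\Re\log f\leq m\log2$.
By Carath\'eodory's inequality, the Taylor coefficients of $\log f$ have modulus at most $2m\log2$.
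The coefficient of $v^2$ is $\{m^2\operatorname{Var}(Y)-mE[Y^2]\}/2$, so
\[
 4m\operatorname{Var}(L)=m\operatorname{Var}(Y)\leq1+4\log2<4.
\]
Since $\operatorname{Var}(L)=AB/\{(A+B)^2(A+B+1)\}$, the second assertion follows.
\end{proof}

In particular $\delta_\pi$ is proper Bayes, and so admissible, when $a\geq n/2$.
That range is not covered by \cite{MS21,MS23}.
When $m$ is a positive integer, $P_m$ is a polynomial and \eqref{Z} becomes a Routh--Hurwitz problem.

\begin{corollary}\label{cor.unif}
Let $a=b=0$ and let $n$ be even.
Then $\delta_\pi$ is proper Bayes if and only if either $n\leq10$, or $n=12$ and $p\geq17$.
\end{corollary}
\begin{proof}
Here $A=1$, $B=p/2+1>1$ and $m=n/2-2$, and Theorem \ref{thm.range} covers $m\leq2$.
For $m\geq3$ we have $P_m(u)\propto\sum_{j=0}^me_ju^j$, where $e_j=B(B+1)\cdots(B+j-1)/j!$.
For $m=3,4,5$ the Hurwitz determinant of order $m-1$ is, respectively,
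\begin{align*}
 e_1e_2-e_0e_3&=\tfrac23e_2(B-1),\\
 e_1e_2e_3-e_0e_3^2-e_1^2e_4&=\tfrac1{12}e_3B(B^2-9B-4),\\
 (e_1e_2-e_0e_3)(e_3e_4-e_2e_5)-(e_1e_4-e_0e_5)^2
 &=-\tfrac2{225}e_2e_4(B-1)^2(B^2+25B+36).
\end{align*}
For a cubic or quartic with positive coefficients, a positive value implies that all zeros lie in $\Re u<0$.
In any degree a negative value implies a zero in $\Re u>0$ \citep[Chapter IX]{Marden}.
So \eqref{Z} holds for $m=3$ and fails for $m=5$.
For $m=4$ the determinant is positive if $p\geq17$ and negative if $p\leq16$.

Finally, \eqref{Pm} gives $mP_{m-1}=mP_m+(1-u)P_m'$, the polar derivative of $P_m$ with pole $1$.
By Laguerre's theorem \citep[Section 13]{Marden}, if all zeros of $P_m$ lie in $\Re u\leq0$, then so do those of $P_{m-1}$.
Hence \eqref{Z} fails for all integers $m\geq5$.
\end{proof}

For $a=b=0$, $\delta_\pi$ is minimax when $(p-2)(n+2)\geq4(2p+n-2)$ \citep[Theorem 2.3]{MS05}.
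Thus for $n=12$ and $12\leq p\leq16$ it is admissible and minimax, but it is not proper Bayes and is subject to the Stein effect of Theorem \ref{thm.main}.

\section{Concluding remarks}\label{sec:cr}
With unknown scale, a Bayes estimator of the mean depends on $M_\Pi$ only through its level sets.
Impropriety of the prior from which an estimator was derived therefore does not show that it lies outside the proper Bayes class.
In the family \eqref{prior} both possibilities occur, and the complex zeros of the marginal separate them.
The same zeros decide whether the estimator can be improved by pooling sufficiently many unrelated samples.

Two questions remain.
Our proof of inadmissibility gives neither an explicit improved estimator nor the smallest $k$ for which one exists.
Also, although \eqref{Z} is an exact criterion for all $(p,n,a,b)$, we have not shown in general that its failure for one $n$ implies its failure for every larger $n$.

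\appendix
\section{Proofs of lemmas in Section \ref{sec:main}}

\subsection{Proof of Lemma \ref{lem.form}}
The posterior expected loss is minimized by $\delta_\Pi=\int\eta\theta\kappa_\vartheta\rd\Pi/\int\eta\kappa_\vartheta\rd\Pi$.
Part 1 follows from $\nabla_x\kappa_\vartheta=\eta\theta\kappa_\vartheta$ and $-2\partial_t\kappa_\vartheta=\eta\kappa_\vartheta$.
Integrating out $\theta$ and $\eta$ in \eqref{prior} gives
\[
 M_\pi\propto\int_0^1\frac{\lambda^{B-1}(1-\lambda)^{A-1}}{(s+\lambda\|x\|^2)^N}\rd\lambda
 =t^{-N}\int_0^1\frac{\lambda^{B-1}(1-\lambda)^{A-1}}{\{1-(1-\lambda)(1-u)\}^N}\rd\lambda.
\]
Euler's integral and the substitution $\tau=\lambda/(1-\lambda)$ yield Part 2.
The same expression shows that $\|\delta_\pi\|\leq\|x\|$, so the risk of $\delta_\pi$ is finite.
Completing the square,
\[
 \Delta(\Pi)=\int_\Omega\|\delta_\Pi-\delta_\pi\|^2\int\eta f_\vartheta(\zeta)\,\Pi(\mathrm{d}\vartheta)\rd\zeta,
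\]
which is \eqref{Delta}.

\subsection{Proof of Lemma \ref{lem.power}}
Let $H(v)=\int_0^v\tau^{B-1}(1+\tau)^m\rd\tau$ and $d=\max(B,N-A)$.
A change of variable gives
\begin{equation}\label{doubling}
 H(v')\leq(v'/v)^dH(v)\qquad(v'\geq v>0).
\end{equation}
Let $j$ be the least positive integer with $j>d-N+1$, so that $j=1$ if $B<N$.
Choose $\alpha_0>0$ with $N\alpha_0<\min(j-1+N-d,\,n/2)$; in particular $\alpha_0<1$.
Below, $C_\alpha$ stands for a quantity of the form $Ce^{C|\Im\alpha|}$.

Put $\Phi_l(v)=\int(v+\tau)^{-N-l}\rd H(\tau)$ for $v>0$.
Integration by parts and \eqref{doubling} give $\Phi_j(v)\leq Cv^{-N-j}H(v)$.
Also $(rv)^{-N}\leq\Phi(v)/\Phi(1/r)\leq1$ for $v\geq1/r$.
Therefore, with $\Lambda(r)=r^NH(1/r)\Phi(1/r)^{\Re\alpha-1}$,
\begin{equation}\label{majorant}
 \Phi(v)^{\Re\alpha-1}\Phi_j(v)\leq Cr^j\Lambda(r)(rv)^{N\alpha_0+d-N-j}\qquad(v\geq1/r),
\end{equation}
and the last exponent is less than $-1$.

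By \eqref{Z} and Lemma \ref{lem.Phi}, $\Phi^\alpha$ is holomorphic in $\Re u>0$, where $|\Phi^\alpha|\leq C_\alpha|\Phi|^{\Re\alpha}$.
Surround the finitely many zeros of $\Phi$ on the imaginary axis, if there are any, by small disjoint discs of radius less than $1$.
In the rest of the half-plane, $|\Phi(u)|\geq\Phi(|u|)/C$.
Since $|u+\tau|\geq(|u|+\tau)/\sqrt2$, we have $|\Phi^{(l)}(u)|\leq C\Phi_l(|u|)$ for $l\leq j$.
By H\"older's inequality, $\Phi_l/\Phi_0\leq(\Phi_j/\Phi_0)^{l/j}$.
Now $(\Phi^\alpha)^{(j)}/\Phi^\alpha$ is a combination of products $\prod_\nu(\Phi^{(l_\nu)}/\Phi)$ with $\sum l_\nu=j$, whose coefficients are polynomials in $\alpha$.
Hence, outside the discs,
\begin{equation}\label{deriv}
 |(\Phi^\alpha)^{(j)}(u)|\leq C_\alpha\Phi(|u|)^{\Re\alpha-1}\Phi_j(|u|).
\end{equation}
The right side is at most $C_\alpha|u|^{-j}\Phi(|u|)^{\Re\alpha}$, which by Lemma \ref{lem.Phi} is $O(|u|^{-1-\epsilon})$ at infinity for some $\epsilon>0$.
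So we may define
\begin{equation}\label{bromwich}
 \psi_\alpha(r)=\frac{(-r)^{-j}}{2\pi i}\int_{\Re u=v_0}e^{ur}(\Phi^\alpha)^{(j)}(u)\rd u.
\end{equation}
The integral does not depend on $v_0>0$, and by the Laplace inversion theorem $(-r)^j\psi_\alpha(r)$ has Laplace transform $(\Phi^\alpha)^{(j)}$.
Continuity, holomorphy in $\alpha$ and conjugate symmetry follow from \eqref{bromwich}.
Uniqueness of Laplace transforms and \eqref{Phi} give
\begin{equation}\label{psi1}
 \psi_1(r)=\frac{r^{N-1}}{\Gamma(N)}\int_0^\infty e^{-r\tau}\rd H(\tau)\geq\frac{r^{N-1}H(1/r)}{e\,\Gamma(N)}.
\end{equation}

Take $v_0=1/r$.
By \eqref{majorant} and \eqref{deriv}, the part of the line outside the discs contributes at most $C_\alpha\Lambda(r)/r$ to $|\psi_\alpha(r)|$.
Suppose the line meets the disc about a zero $u_0$.
Then $r>1$, and $m>0$ by \eqref{runckel}, so that $B<N$ and $j=1$.
In that disc $|(\Phi^\alpha)'(u)|\leq C_\alpha|u-u_0|^{-\alpha_0}$, so its contribution is at most $C_\alpha/r$.
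For $B<N$ and $r>1$, Lemma \ref{lem.Phi} gives $\Lambda(r)\geq r^{(N-B)\Re\alpha}/C\geq1/C$.
In all cases, then, $|\psi_\alpha(r)|\leq C_\alpha\Lambda(r)/r$.
With \eqref{psi1} this is the required bound.

Finally, $\Phi(v)\geq(2v)^{-N}H(v)$ gives $|\psi_\alpha(r)|\leq C_\alpha\Phi(1/r)^{\Re\alpha}/r$.
This is integrable at $0$ and grows at most polynomially.
The Laplace transform of $\psi_\alpha$ therefore exists and has the same $j$th derivative as $\Phi^\alpha$.
Both functions vanish at $+\infty$, so they are equal.

\subsection{Proof of Lemma \ref{lem.block}}
The integrand equals
\[
 2^{-\nu}r^{1-\nu}e^{-r}\,\eta^{\nu-1}e^{-\eta t/2}\,h^{\nu-p/2-1}\exp(\eta^{1/2}\mu'x).
\]
Expand the last factor in a power series.
Termwise integration is allowed because $\mu$ is bounded.
Odd terms vanish, and polar coordinates give
\[
 \int_{h>0}\frac{(\mu'x)^{2l}}{(2l)!}h^{\nu-p/2-1}\rd\mu
 =(2\pi)^{p/2}\frac{\Gamma(\nu-p/2)}{\Gamma(\nu+l)}\frac{\|x\|^{2l}}{2^l\,l!}r^{\nu+l-1}.
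\]
The corresponding integral over $\eta$ is $\Gamma(\nu+l)(2/t)^{\nu+l}$.
Summing over $l$, we obtain
\[
 (2\pi)^{p/2}\Gamma(\nu-p/2)\,t^{-\nu}\exp(-r+r\|x\|^2/t),
\]
as required.

\subsection{Proof of Lemma \ref{lem.positive}}
By Cauchy's estimate, $|G(\alpha)-1|\leq C|\alpha-1|e^{C_1|\Im\alpha|}$ for $|\Re\alpha-1|\leq\alpha_0/2$.
Let $\epsilon_0=\min(\alpha_0/4,1/C_1)$.
By \eqref{sech}, the quantity to be bounded is the modulus of
\[
 \int_{\mbR}\frac{e^{i\epsilon\ell y}\{G(1+i\epsilon y)-1\}}{2\cosh(\pi y/2)}\rd y.
\]
If $\ell\geq0$, move the contour to $\Im y=2$.
The pole at $y=i$ contributes $2e^{-\epsilon\ell}\{G(1-\epsilon)-1\}$, and the new line contributes at most $C\epsilon e^{-2\epsilon\ell}$ in modulus.
If $\ell<0$, move it to $\Im y=-2$ instead.
In either case the total is at most $C\epsilon e^{-\epsilon|\ell|}\leq C\epsilon/\cosh(\epsilon\ell)$.

\subsection{Proof of Lemma \ref{lem.one}}
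The idea is that a small $\Delta=\Delta(\Pi)$ makes $M_\Pi/M$ nearly constant along the level sets of $M$, and that this persists in the complex domain.
Following a level set once around a zero of $M$ then shifts the logarithm of the scale by an imaginary period.
All constants below are independent of $\Pi$ and $\omega_0$.

Let $\mathcal T=\Omega+i\mbR^{p+1}$.
The function $M_\Pi$ is holomorphic on $\mathcal T$, convex on $\Omega$, and satisfies $|M_\Pi(\zeta)|\leq M_\Pi(\Re\zeta)$.
The same is true of
\[
 U_y(x,t)=e^{Ny}M_\Pi(e^{y/2}x,e^yt),\qquad y\in\mbR.
\]
Since $\kappa_\vartheta\leq Cs^{-N}$ on $\Omega$, the functions $U_y$ and their derivatives are, for fixed $\Pi$, bounded in $y$ on compact subsets of $\mathcal T$.
With $\mathcal E=x'\nabla_x/2+t\partial_t$ we have
\begin{equation}\label{euler}
 \partial_yU_y=NU_y+\mathcal EU_y,\qquad\mathcal EM=-NM.
\end{equation}
On $\Omega$ put $e_y=\nabla_xU_y+2\delta_\pi\partial_tU_y$ and $\rho_y=\|e_y\|^2/(-2\partial_tU_y)$.
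Equivariance of $\delta_\pi$ gives $\rho_y(x,t)=e^{Ny}\rho_0(e^{y/2}x,e^yt)$.

By Lemma \ref{lem.tube}, $M$ is holomorphic on $\mathcal T$.
Let $\nabla$ be the gradient in $(x,t)$ and define
\[
 W_y=(\mathcal EU_y)\nabla M+NM\nabla U_y,\qquad V(\zeta,y)=U_y(\zeta)/M(\zeta).
\]
Then $W_y$ is holomorphic on $\mathcal T$, and wherever $M\neq0$, \eqref{euler} gives
\begin{equation}\label{transport}
 \nabla V+\partial_yV\,\frac{\nabla M}{NM}=\frac{W_y}{NM^2}.
\end{equation}
On $\Omega$ we have $\nabla U_y=(\partial_tU_y/\partial_tM)\nabla M+(e_y,0)$.
The first summand contributes nothing to $W_y$, by \eqref{euler}, and so
\begin{equation}\label{Wreal}
 W_y=\tfrac12(x'e_y)\nabla M+NM\,(e_y,0)\quad\text{on }\Omega.
\end{equation}

\smallskip
[\textbf{Step 1: a loop around a zero}]\quad
By Lemma \ref{lem.tube}, $M(\zeta_*)=0$ for some $\zeta_*\in\mathcal T$.
The complex line through $(0,1)$ and $\zeta_*$ meets $\mathcal T$ in a convex set, in which the zeros of $M$ are isolated.
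Go from $(0,1)$ to a small circle about $\zeta_*$ in this line, once around it, and back, avoiding all zeros.
Along this piecewise smooth loop $N^{-1}\log M$ increases by $iv_*$ for some $v_*>0$.
Adding real segments gives such a loop based at each $(\xi,1)$ with $\|\xi\|\leq1/2$.
Let $\mathcal L$ be the compact union of these loops.

Choose convex open sets with $\mathcal L\subset\mathcal O\Subset\mathcal O'\Subset\mathcal T$, and a real cube $K\subset\mathcal O$ centered at $(0,1)$.
Choose $r_*\in(1/2,1)$ and $y_*>0$ such that
\[
 K'=\{\|x\|<r_*t^{1/2},\ |\log t|<y_*\}
\]
contains the closure of $\Re\mathcal O'$.
Define
\begin{gather*}
 P(y)=\int_{\|\xi\|<r_*}U_y(\xi,1)\rd\xi,\qquad
 P_0(y)=\int_{\|\xi\|<1/2}U_y(\xi,1)\rd\xi,\\
 D(y)=\int_{\|\xi\|<r_*}\rho_y(\xi,1)\rd\xi.
\end{gather*}
Let $\bar P(y)$ and $\bar D(y)$ be the integrals of $P$ and $D$ over $(y-y_*,y+y_*)$.
By \eqref{Delta} and \eqref{jac}, $P$ is integrable and
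\begin{equation}\label{qP}
 \int D\rd y\leq C\Delta,\qquad q(y)=\int e^{-(y-v)^2}P_0(v)\rd v.
\end{equation}
The same substitution gives $\int_{K'}U_y\leq C\bar P(y)$ and $\int_{K'}\rho_y\leq C\bar D(y)$.

The value of a convex function at the center of a ball is at most its average over the ball.
Hence $|U_y|\leq C\bar P(y)$ on $\mathcal O'$, and Cauchy's estimates give $\|\nabla U_y\|+\|W_y\|\leq C\bar P(y)$ on $\mathcal O$.
By \eqref{Wreal} and the Cauchy--Schwarz inequality, $\int_K\|W_y\|\leq C\{\bar D(y)\bar P(y)\}^{1/2}$.
Lemma \ref{lem.small}, applied to each component of $W_y$, now yields $\gamma\in(0,1/2)$ with
\begin{equation}\label{Wloop}
 \sup_{\mathcal L}\|W_y\|\leq C\bar D(y)^\gamma\bar P(y)^{1-\gamma}.
\end{equation}
Set $\beta=1/\gamma$, $I=\int\omega^{-\beta}q\rd y$ and $J=\int\omega^{-\beta}P\rd y<\infty$.
Since
\begin{equation}\label{temper}
 \omega(y)\leq(1+|y-v|)\,\omega(v),
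\end{equation}
integrals of nonnegative functions against a fixed power of $\omega$ change only by bounded factors under bounded shifts, and under convolution with a fixed nonnegative, exponentially decaying kernel.

\smallskip
[\textbf{Step 2: a bound for $q'$}]\quad
The function $\tilde V(\zeta,y)=\int e^{-(y-v)^2}V(\zeta,v)\rd v$ is entire in $y$.
Let $\zeta(\tau)$, $0\leq\tau\leq1$, be the loop based at $(\xi,1)$.
Let $\phi(\tau)=N^{-1}\log\{M(\zeta(\tau))/M(\zeta(0))\}$, continued from $\phi(0)=0$ to $\phi(1)=iv_*$.
By \eqref{transport},
\[
 \frac{\mathrm d}{\mathrm d\tau}\tilde V(\zeta(\tau),y+\phi(\tau))
 =\int e^{-(y+\phi(\tau)-v)^2}\frac{W_v(\zeta(\tau))'\dot\zeta(\tau)}{NM(\zeta(\tau))^2}\rd v.
\]
The functions $\phi$ and $1/M$ and the lengths of the loops are uniformly bounded.
Integrate over $\tau$, multiply by $M(\xi,1)$ and integrate over $\|\xi\|<1/2$.
By \eqref{qP} and \eqref{Wloop}, for real $y$,
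\begin{equation}\label{period}
 |\Im q(y+iv_*)|\leq|q(y+iv_*)-q(y)|\leq C\int e^{-|y-v|}\bar D(v)^\gamma\bar P(v)^{1-\gamma}\rd v.
\end{equation}
The maps $q\mapsto q'$ and $q\mapsto\Im q(\cdot+iv_*)$ have Fourier multipliers $i\tau$ and $i\sinh(v_*\tau)$.
Inverting their ratio gives
\[
 q'(y)=\frac{\pi}{4v_*^2}\int\frac{\Im q(v+iv_*)}{\cosh^2\{\pi(y-v)/(2v_*)\}}\rd v.
\]
This is legitimate because $q$ is the Gaussian smoothing of an integrable function.
Note that $1-\beta=-\beta(1-\gamma)$.
By \eqref{period}, \eqref{temper} and H\"older's inequality,
\begin{equation}\label{step2}
 \int\omega^{1-\beta}|q'|\rd y\leq C\int\bar D^\gamma(\omega^{-\beta}\bar P)^{1-\gamma}\rd y\leq C\Delta^\gamma J^{1-\gamma}.
\end{equation}

\smallskip
[\textbf{Step 3: a bound for $J$}]\quad
For real $\xi$ with $\|\xi\|<r_*$, let $\phi_0(\xi)=N^{-1}\log M(\xi,1)$, which is bounded.
Let $Z(\xi,y)=V((\xi,1),y+\phi_0(\xi))\geq0$.
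By \eqref{transport} and \eqref{Wreal}, $\|\nabla_\xi Z\|\leq C\|e_{y+\phi_0(\xi)}(\xi,1)\|$.
For a unit vector $\varsigma$ and $1/4<r_1<1/2<r_2<r_*$,
\[
 Z(r_2\varsigma,y)\leq Z(r_1\varsigma,y)+\int_{1/4}^{r_2}\|\nabla_\xi Z(r\varsigma,y)\|\rd r.
\]
Integrating over $r_1$, $r_2$ and $\varsigma$, and writing $\varpi(\xi)=(r_*^2-\|\xi\|^2)_+$, we obtain
\[
 \int_{\|\xi\|<r_*}Z\rd\xi\leq C\int_{\|\xi\|<1/2}Z\rd\xi+C\int\varpi\|\nabla_\xi Z\|\rd\xi.
\]
Multiply by $\omega^{-\beta}$, integrate over $y$, and undo the shift $\phi_0(\xi)$ using \eqref{temper}.
By \eqref{qP}, $\omega\geq1$ and the Cauchy--Schwarz inequality,
\begin{align*}
 J&\leq CI+C\iint\omega^{-\beta}\varpi\|e_y(\xi,1)\|\rd\xi\rd y\\
 &\leq CI+C\Delta^{1/2}\Bigl(\iint\omega^{-\beta}\varpi^2\{-\partial_tU_y(\xi,1)\}\rd\xi\rd y\Bigr)^{1/2}.
\end{align*}
At $t=1$, \eqref{euler} reads $-\partial_tU_y=NU_y-\partial_yU_y+\xi'\nabla_xU_y/2$.
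Integrate by parts in $y$ and $\xi$.
There are no boundary terms, and $|(\omega^{-\beta})'|\leq\beta\omega^{-\beta}$, so the last double integral is at most $CJ$.
Thus $J\leq CI+C(\Delta J)^{1/2}$, whence $J\leq C(I+\Delta)$.
With \eqref{step2} and Young's inequality,
\[
 \int\omega^{1-\beta}|q'|\rd y\leq C\Delta^\gamma(I+\Delta)^{1-\gamma}\leq I/2+C\Delta,
\]
which proves the lemma.

\subsection{Proof of Lemma \ref{lem.k}}
For $y\in\mbR^k$ let $\omega(y)=(1+\|y\|^2)^{1/2}$ and
\[
 Q(y)=\int\prod_{j=1}^kq_{\vartheta_j}(y_j)\rd\Pi,\qquad I_k=\int\omega^{-\beta}Q\rd y.
\]
Then $I_k=\int w_0\rd\Pi$, where $w_0=\int\omega^{-\beta}\prod_jq_{\vartheta_j}(y_j)\rd y$ is finite and positive.

Fix $j$.
Let $\Pi_j[\zeta_{-j}]$ and $\Pi_j[y_{-j}]$ be the $j$th marginals of the measures
\[
 \prod_{l\neq j}f_{\vartheta_l}(\zeta_l)\rd\Pi\quad\text{and}\quad\prod_{l\neq j}q_{\vartheta_l}(y_l)\rd\Pi,
\]
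respectively.
Given the other samples, the Bayes estimator of $\theta_j$ is the one-sample Bayes estimator under $\Pi_j[\zeta_{-j}]$.
Hence
\[
 \Delta_k(\Pi)=\sum_j\int\Delta(\Pi_j[\zeta_{-j}])\rd\zeta_{-j}.
\]
Further, $\Pi_j[y_{-j}]=\int\Pi_j[\zeta_{-j}]\prod_{l\neq j}\chi_{y_l}(\zeta_l)\rd\zeta_{-j}$.
By \eqref{Delta.def}, $\Delta$ is a supremum of linear functionals, so
\[
 \Delta(\Pi_j[y_{-j}])\leq\int\Delta(\Pi_j[\zeta_{-j}])\prod_{l\neq j}\chi_{y_l}(\zeta_l)\rd\zeta_{-j}.
\]
Since $\int_{\mbR}\chi_y(\zeta)\rd y\leq C$ uniformly in $\zeta$, it follows that
\[
 \sum_j\int\Delta(\Pi_j[y_{-j}])\rd y_{-j}\leq C^{k-1}\Delta_k(\Pi).
\]
Apply Lemma \ref{lem.one} to $\Pi_j[y_{-j}]$ with $\omega_0^2=1+\|y_{-j}\|^2$, integrate over $y_{-j}$ and sum over $j$.
This gives
\[
 \sum_j\int\omega^{1-\beta}|\partial_jQ|\rd y\leq\frac k2I_k+C^k\Delta_k(\Pi).
\]
On the other hand $\operatorname{div}(y\omega^{-\beta})\geq(k-\beta)\omega^{-\beta}$, and $Q$ and $\nabla Q$ are integrable.
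Integration by parts shows that the left side is at least $(k-\beta)I_k$.
So \eqref{hardy} holds with $w=(k/2-\beta)C^{-k}w_0$.

\subsection{Proof of Lemma \ref{lem.sep}}
Here $\vartheta$ denotes the parameter of the $k$-sample problem.
Fix $\vartheta^0$, and let $\mathcal H$ be the Hilbert space of estimators that are square integrable under $\vartheta^0$.
Put
\[
 v(\vartheta)=R(\vartheta,\delta_\pi^{(k)})-w(\vartheta)/2,\qquad
 \mathcal D_\vartheta=\{\delta\in\mathcal H:R(\vartheta,\delta)\leq v(\vartheta)\}.
\]
Each $\mathcal D_\vartheta$ is convex, and closed by Fatou's lemma, hence weakly closed.
The set $\mathcal D_{\vartheta^0}$ is also bounded, hence weakly compact.
An estimator lying in every $\mathcal D_\vartheta$ dominates $\delta_\pi^{(k)}$.
So it suffices to show that any finitely many of these sets, $\mathcal D_{\vartheta^0},\dots,\mathcal D_{\vartheta^l}$, intersect.

Suppose they do not.
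Consider the vectors in $\mbR^{l+1}$ that are coordinatewise at least the risk vector of some estimator at $\vartheta^0,\dots,\vartheta^l$.
They form a nonempty convex set which does not contain $(v(\vartheta^0),\dots,v(\vartheta^l))$.
A separating hyperplane has nonnegative coefficients.
It therefore gives a probability measure $\Pi$ on these points with $\int R(\vartheta,\delta)\rd\Pi\geq\int v\rd\Pi$ for all $\delta$ with finite risk.
The Bayes estimator under $\Pi$ is bounded and so has finite risk.
Hence $\Delta_k(\Pi)\leq\frac12\int w\rd\Pi$, contrary to \eqref{hardy}.

\section{Preliminary results}

\begin{lemma}\label{lem.Phi}
\begin{enumerate}
\item As $u\to0$ in $\Re u\geq0$, $\Phi(u)$ is asymptotic, uniformly in $\arg u$, to a positive multiple of $u^{B-N}$, $\log(1/|u|)$ or $1$, according as $B<N$, $B=N$ or $B>N$.
As $u\to\infty$ the same holds with $u^{-A}$, $u^{-N}\log|u|$ or $u^{-N}$, according as $A<N$, $A=N$ or $A>N$.
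\item $\Phi$ has finitely many zeros in $\{\Re u\geq0,\ u\neq0\}$.
In this set, outside any fixed neighborhood of the zeros, $|\Phi(u)|\geq\Phi(|u|)/C$.
\item Under \eqref{Z}, the branch of $\log\Phi$ that is real on $(0,\infty)$ has bounded imaginary part in $\Re u>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use $|u+\tau|\geq(|u|+\tau)/\sqrt2$ in \eqref{Phi}.
Let $u\to0$.
For $B>N$, dominated convergence applies directly.
For $B\leq N$, the range $\tau>1$ contributes $O(1)$.
If $B<N$, substitute $\tau=|u|v$ in the remaining range.
Dominated convergence then gives $\Phi(u)\sim u^{B-N}\Gamma(B)\Gamma(N-B)/\Gamma(N)$.
If $B=N$, the range $\tau<|u|$ contributes $O(1)$, and for $|u|<\tau<1$ the integrand is $\tau^{-1}\{1+O(\tau+|u|/\tau)\}$.
Next, the substitution $\tau\mapsto1/\tau$ shows that $u^N\Phi(u)$ is the function \eqref{Phi}, with $A$ and $B$ interchanged, evaluated at $1/u$.
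This proves Part 1.

By Part 1, $|\Phi(u)|/\Phi(|u|)\to1$ at $0$ and at $\infty$, and a continuous branch of $\arg\Phi$ is bounded near these two points.
What remains of the closed half-plane is a compact set, in a neighborhood of which $\Phi$ is holomorphic.
This gives Part 2.
Near a zero $u_0$ on the imaginary axis, $\Phi$ is a power of $u-u_0$ times a nonvanishing function.
Its argument is therefore bounded on a half-disc about $u_0$, and Part 3 follows by compactness.
\end{proof}

\begin{lemma}\label{lem.tube}
The map $(x,t)\mapsto\sum_jx_j^2/t$ sends $\mathcal T=\{\Re t>\|\Re x\|^2\}$ onto $\{\Re z<1\}$.
Consequently $M=t^{-N}\Phi(1-\sum_jx_j^2/t)$ is holomorphic on $\mathcal T$, and it has a zero there if \eqref{Z} fails.
\end{lemma}
\begin{proof}
Write $x=x_R+ix_I$ and $t=t_R+it_I$.
Maximizing over $x_I$,
\[
 |t|^2\Re\frac{\sum_jx_j^2}{t}=t_R(\|x_R\|^2-\|x_I\|^2)+2t_Ix_R'x_I\leq\frac{\|x_R\|^2}{t_R}|t|^2<|t|^2.
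\]
Conversely, let $z=(z_1+iz_2)^2$ with $z_1,z_2$ real and $z_1^2-z_2^2<1$.
Put $v=z_1z_2/(1+z_2^2)$, $t=(1+iv)^2$ and $x=((z_1+iz_2)(1+iv),0,\dots,0)'$.
Then $\sum_jx_j^2/t=z$ and
\[
 \Re t-\|\Re x\|^2=1-\frac{z_1^2}{1+z_2^2}>0.\qedhere
\]
\end{proof}

The last lemma is a standard propagation of smallness estimate, whose proof we include for completeness.

\begin{lemma}\label{lem.small}
Let $\mathcal O\subset\mbC^d$ be open and connected, $\mathcal L\subset\mathcal O$ compact, and $K\subset\mathcal O\cap\mbR^d$ a cube of positive volume.
There are $C$ and $\gamma\in(0,1/2)$ such that every bounded holomorphic $f$ on $\mathcal O$ satisfies
\[
 \sup_{\mathcal L}|f|\leq C\Bigl(\int_K|f|\Bigr)^{2\gamma}\Bigl(\sup_{\mathcal O}|f|\Bigr)^{1-2\gamma}.
\]
\end{lemma}
\begin{proof}
We may assume that $K$ is centered at $0$, that $\sup_{\mathcal O}|f|=1$, and that $\epsilon=\int_K|f|\in(0,1)$.
Let $\mathcal P_r$ be the polydisc of radius $r$ about $0$.
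The Legendre polynomial of degree $l$ is bounded by $1$ on $[-1,1]$ and by $3^l$ on the unit disc.
Expanding in products of these, we find $C_d>1$, depending only on $d$, such that every polynomial $g$ of degree less than $l$ satisfies
\[
 \sup_{\mathcal P_r}|g|\leq C_d^{\,l}(2r)^{-d}\int_{[-r,r]^d}|g|.
\]
Choose $r$ with $[-r,r]^d\subset K$ and $\mathcal P_{2C_dr}\subset\mathcal O$.
On $\mathcal P_r$, the Taylor polynomial of $f$ of degree $l-1$ differs from $f$ by at most $2(2C_d)^{-l}$.
Hence
\[
 \sup_{\mathcal P_r}|f|\leq C_d^{\,l}(2r)^{-d}\epsilon+4\cdot2^{-l}.
\]
Taking the least $l$ with $(2C_d)^{-l}\leq\epsilon$ bounds this by a constant times a fixed positive power of $\epsilon$.
Hadamard's three circles theorem, applied on complex lines, carries such a bound from a ball to any larger concentric ball whose closure lies in $\mathcal O$, at the cost of a smaller exponent.
Finitely many chains of overlapping balls reach all of $\mathcal L$, which completes the proof.
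\end{proof}

\end{document}
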